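# Short Proofs of the Gap Between Decision Trees and Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar (2026) showed that hard decision trees and their sigmoidal relaxations have infinite Radon total variation ($\mathcal R\mathrm{TV}$), whereas Gaussian smoothing and a barrier score that thresholds exactly to a box have finite $\mathcal R\mathrm{TV}$. We give short proofs from the definition of the seminorm, valid in odd and even dimensions. The divergence theorems follow by testing the definition on a Gaussian, with no Fourier transform of the tree and no representation theorem for networks. The barrier bound follows from Young's inequality on the line. The same argument lowers that bound, for a fixed box and sharpness $\lambda$, from order $\lambda^d$ to the exact order $\lambda(\log\lambda)^{d-1}$.

## 1 Introduction

A decision tree is easy to audit because each prediction comes from a short list of coordinate tests. As a function it is an indicator $\mathbf 1_A$, with $A\subseteq\mathbb R^d$ a finite union of boxes. A shallow ReLU network instead outputs a score
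$$x\mapsto\sum_k v_k\,[w_k\cdot x-b_k]_+ .$$
At unbounded width, the weight cost of such a score is its $\mathcal R\mathrm{TV}$ seminorm $\|\cdot\|_{\mathcal R}$ (Savarese et al., 2019; Ongie et al., 2020).

**The two sides of the gap.** Kumar (2026) established the following contrast.

1. **Reproducing the tree's values has infinite cost.** This remains true after each split is softened.
2. **Reproducing its decisions has finite cost.** A smooth score recovers a box by thresholding, at a cost controlled by the faces of the box.

**This paper.** We prove the first side from one identity (Lemma 1). It expresses the Laplacian of a Gaussian blur as the integral of a bounded kernel against a finite measure. The boundedness of the kernel excludes hard trees. The kernel also has the same limit at both ends of every line, which excludes sigmoidal trees. For the second side, the Radon transform turns a product of univariate functions into a convolution, and all derivatives can be placed on one factor.

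**Contributions (informal).** We cover all four theorems of Kumar (2026).

1. *Hard trees.* Every nontrivial measurable indicator has infinite $\mathcal R\mathrm{TV}$ (Theorem 2).
2. *Soft splits.* So does every product of two or more gates with linearly independent normals (Theorem 3).
3. *Gaussian smoothing.* Its cost is at most $\sqrt2\,\sigma^{-(d+1)}\mathrm{Vol}(A)$ (Theorem 5).
4. *Thresholding.* The barrier score obeys the face-measure bound (Theorem 7).

Propositions 4 and 8 are supplements, and none of these theorems depends on them. Three details of the original statements need correction, and we explain each where it arises: a power of $\sigma$ in the Gaussian bound, the depth-one case of a sigmoid formula, and a tacit condition on the barrier's cutoff.

## 2 Related Work

**The original proofs.** For hard trees, Kumar (2026) estimates derivatives of mollified slice volumes over spherical caps. For sigmoids, that paper computes a distributional Fourier transform and reduces to a singular integral on the sphere. It treats the Gaussian with Hermite polynomials, and the barrier by bounding all mixed partial derivatives of order $d+1$ and regrouping them by faces. These calculations use $\partial_t^{d+1}$, which agrees up to sign with the operator in the definition only for odd $d$. The models and the barrier construction below come from that paper, as does the reduction of Theorem 5 to a single Gaussian.

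**Regularity of finite-cost networks.** Functions of finite $\mathcal R\mathrm{TV}$ are known to be infinite-width networks, and hence Lipschitz (Parhi and Nowak, 2021, 2022). Ongie et al. (2020) assign infinite norm to non-Lipschitz functions by convention. Given the representation theorem, the hard-tree result is immediate. That theorem rests on constructing a right inverse of the Radon-domain operator and identifying its null space. Our proof needs neither step and does not use the convention. Lemma 1 is the relation $\Delta f=\mathcal R^*\mu$ of Ongie et al., paired with a Gaussian and checked directly.

**Kinks and behaviour at infinity.** E and Wojtowytsch (2022) describe the singular sets and growth of Barron functions. Wang and Qu (2019) give obstructions for finite sums of ridge functions on unbounded domains. Proposition 4 uses the known principle that the kinks of a shallow network persist along lines, with a countability argument like that of McCarty (2023).

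**Tools for upper bounds.** The convolution formula for projections of a product is classical; see Entezari and Unser (2010) for box splines. Inequality (4) is a form of the Carlson–Beurling inequality. Mao et al. (2024) also use Plancherel's theorem to bound network norms through the Radon transform.

## 3 Problem Setup

**Notation.** We put $\hat h(\xi)=\int h(x)e^{-i\xi\cdot x}dx$. Let $\varphi$ be the standard normal density on $\mathbb R$, let $\varphi_\sigma(t)=\sigma^{-1}\varphi(t/\sigma)$, and let $G_\sigma(x)=\prod_j\varphi_\sigma(x_j)$. For bounded measurable $f$, write $f_\sigma=f*G_\sigma$.

**Trees and their smoothings.** The hard tree is $\mathbf 1_A$, and its Gaussian smoothing is $\mathbf 1_A*G_\sigma$. A *gate* is a bounded measurable $\rho:\mathbb R\to\mathbb R$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. A split-wise smoothing of depth $D$ is
$$f(x)=\prod_{i=1}^D\rho(w_i\cdot x+b_i),\qquad |w_i|=1. \tag{1}$$
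The main examples are the sigmoid $\rho(z)=(1+e^{-z/\gamma})^{-1}$ and the ramp $\rho(z)=\min\{1,[z/\epsilon+1/2]_+\}$.

**The seminorm.** For $(\beta,t)\in\mathbb S^{d-1}\times\mathbb R$, let $\mathcal Rf(\beta,t)$ be the integral of $f$ over $\{x:\beta\cdot x=t\}$. If $f\in L^1$, its Fourier transform in $t$ is $\hat f(\omega\beta)$. Let $\Lambda$ be the Fourier multiplier $|\omega|$ in $t$, and set
$$\mu_f=c_d\,\partial_t^2\Lambda^{d-1}\mathcal Rf=-c_d\,\Lambda^{d+1}\mathcal Rf,\qquad c_d^{-1}=2(2\pi)^{d-1}.$$
As usual (Ongie et al., 2020, Definition 1), this is understood by duality. For Schwartz functions $\psi$ with $\psi(-\beta,-t)=\psi(\beta,t)$,
$$\langle\mu_f,\psi\rangle=-c_d\int_{\mathbb R^d}f(y)\int_{\mathbb S^{d-1}}(\Lambda^{d+1}\psi)(\beta,\beta\cdot y)\,d\beta\,dy. \tag{2}$$
Then $\|f\|_{\mathcal R}$ is the total variation of $\mu_f$ if $\mu_f$ is a finite measure, and is $\infty$ otherwise. When $f$ and $\Lambda^{d+1}\mathcal Rf$ are integrable, Fubini's theorem gives
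$$\|f\|_{\mathcal R}=c_d\int_{\mathbb S^{d-1}}\|\Lambda^{d+1}\mathcal Rf(\beta,\cdot)\|_1\,d\beta. \tag{3}$$

### 3.1 Two elementary tools

For upper bounds we use Cauchy–Schwarz and Plancherel on the line. If $\hat h\in H^1(\mathbb R)$, then
$$\|h\|_1^2\le\pi\int(1+t^2)|h(t)|^2dt=\frac12\int\big(|\hat h|^2+|\hat h'|^2\big)\,d\omega. \tag{4}$$
For divergence we use the following identity.

**Lemma 1.** *If $f$ is bounded and $\|f\|_{\mathcal R}<\infty$, then for all $x\in\mathbb R^d$ and $\sigma>0$,*
$$\partial_\sigma f_\sigma(x)=\sigma\Delta f_\sigma(x)=\int\varphi\Big(\frac{t-\beta\cdot x}{\sigma}\Big)\,d\mu_f(\beta,t). \tag{5}$$

*Proof.* The first equality is the heat equation $\partial_\sigma G_\sigma=\sigma\Delta G_\sigma$. For the second, take $\psi(\beta,t)=\varphi_\sigma(t-\beta\cdot x)$ in (2). The coordinates $\xi=\omega\beta$, $\omega\in\mathbb R$, cover $\mathbb R^d$ twice. So the function integrated against $f(y)$ is
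$$-\frac{c_d}{2\pi}\int_{\mathbb S^{d-1}}\!\int_{\mathbb R}|\omega|^{d+1}e^{-\sigma^2\omega^2/2+i\omega\beta\cdot(y-x)}d\omega\,d\beta
=-\int_{\mathbb R^d}|\xi|^2e^{-\sigma^2|\xi|^2/2+i\xi\cdot(y-x)}\frac{d\xi}{(2\pi)^d},$$
which is $\Delta G_\sigma(y-x)$. ∎

## 4 Hard-Threshold Trees Have Infinite Cost

By (5), a function of finite cost changes at bounded speed as it is blurred. A jump cannot do so.

**Theorem 2.** *Let $d\ge1$. Every bounded $f$ with $\|f\|_{\mathcal R}<\infty$ agrees almost everywhere with a continuous function. In particular, $\|\mathbf 1_A\|_{\mathcal R}=\infty$ whenever $A$ and its complement both have positive measure.*

*Proof.* Since $0\le\varphi\le1$, (5) gives $\|f_\sigma-f_{\sigma'}\|_\infty\le|\sigma-\sigma'|\,\|f\|_{\mathcal R}$. Hence the continuous functions $f_\sigma$ converge uniformly as $\sigma\to0$. They also converge to $f$ in $L^1_{\mathrm{loc}}$, which proves the first claim. A continuous function on $\mathbb R^d$ with values in $\{0,1\}$ almost everywhere is constant, which proves the second. ∎

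This contains Kumar's results for compact axis-aligned sets and for univariate step functions. Positive volume is implicit there, since the indicator of a null set is the zero distribution.

## 5 The Cost of Smoothed Trees

Smoothing removes the jump. Whether it makes the cost finite depends on how it is done.

### 5.1 Sigmoidal and ramp smoothing

Move along a direction parallel to one split. At one end of the line that split remains visible, while at the other end the remaining gates switch it off. The right side of (5) cannot distinguish the two ends. Appendix A turns this into a proof.

**Theorem 3.** *Let $\rho$ be any gate, let $D\ge2$, and let $w_1,\dots,w_D$ be linearly independent. Then the function (1) has $\|f\|_{\mathcal R}=\infty$.*

**Remark.** Kumar's theorem concerns the sigmoid with orthonormal normals. It also displays $\|f\|_{\mathcal R}$ as a constant multiple of
$$\gamma^D\iint|\omega|^{d+1}\prod_i|\sinh(\pi\gamma\omega\,w_i\cdot\beta)|^{-1}d\omega\,d\beta,$$
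with $\beta$ restricted to the span of the normals. We read $d\beta$ as surface measure on the unit sphere of that span, since for $D<d$ the ambient measure would give zero.

The range $1\le\omega\le2$ shows that the inner integral is at least $c/|w_1\cdot\beta|$ for some $c>0$. For $D\ge2$ the expression is therefore infinite, and the identity is equivalent to the divergence proved here. For $D=d=1$ the identity fails: the expression scales as $\gamma^{-2}$, while $\|f\|_{\mathcal R}=\int|f''|=1/(2\gamma)$.

Theorem 3 includes ramps. For ramps we can also allow opposite normals, as needed for a bounded box.

**Proposition 4.** *Let $\rho$ be the ramp. If the $w_i$ are not all parallel and $\{f=1\}$ has nonempty interior, then the function (1) has $\|f\|_{\mathcal R}=\infty$.*

### 5.2 Gaussian smoothing

A Gaussian-smoothed tree is a superposition of translates of $G_\sigma$, so one univariate estimate bounds its cost. The proof is in Appendix B.

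**Theorem 5.** *For all $d\ge1$, $\sigma>0$ and measurable $A$ of finite volume,*
$$\|\mathbf 1_A*G_\sigma\|_{\mathcal R}\le\sqrt2\,\sigma^{-(d+1)}\,\mathrm{Vol}(A).$$

**Remark.** The bound printed in Kumar (2026) is $1.2\,d^{1/2}(\sqrt2e/\sigma)^d\,\mathrm{Vol}(A)$. It cannot hold for all $A$ and $\sigma$. Replacing $(A,\sigma)$ by $(sA,s\sigma)$ leaves it unchanged, but by (3) divides the seminorm by $s$. The missing factor $1/\sigma$ is present in the original derivation until its last line. Theorem 5 implies the bound with this factor restored. It also implies the printed bound whenever $\sigma\ge1.2\,d^{-1/2}(\sqrt2e)^{-d}$.

## 6 Exact Classification at Finite Cost

**The barrier score.** Fix $c_0>0$ and a nondecreasing $H\in C^\infty(\mathbb R)$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Throughout, $C$ denotes constants depending only on $d$ and these fixed choices. Put
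$$\theta(s)=1-\big(1-H(1+s/c_0)\big)(1-e^s).$$
This function is smooth and nondecreasing. It equals $e^s$ for $s\le-c_0$ and $1$ for $s\ge0$. Kumar's barrier $\vartheta_{\lambda,c_0/\lambda}(t)$ is exactly $\theta(\lambda t)$.

For $\lambda\ge1$ and a box $B=\prod_j[\ell_j,u_j]$ with side lengths $a_j=u_j-\ell_j$, the score is
$$S_B(x)=\prod_{j=1}^dg_j(x_j),\qquad g_j(t)=\theta(\lambda(t-\ell_j))\,\theta(\lambda(u_j-t)).$$

**Recovery and calibration.** The tube-mass condition asks that
$$\mathbb P(\mathrm{dist}(X,\partial B)\le t)\le Mt^\alpha$$
for some $\alpha>0$ and all $0<t\le t_0$. After increasing $M$ to at least $t_0^{-\alpha}$, it holds for all $t>0$.

**Lemma 6.** *If $H<1$ on $(-\infty,1)$, then $\{S_B\ge1\}=B$. For any $H$, the tube-mass condition gives*
$$\mathbb E\,|S_B(X)-\mathbf 1_B(X)|\le Me^{c_0}\,\Gamma(1+\alpha)\,(\sqrt d/\lambda)^{\alpha}.$$

The condition on $H$ is tacit in the original. Without it, the plateau of $S_B$ extends beyond $B$.

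**The cost of the score.** Let $\Sigma_k(B)$ be the union of the $k$-dimensional faces of $B$, and let $\mathcal H^k$ denote Hausdorff measure.

**Theorem 7.** *For all $d\ge1$, all boxes $B$ and all $\lambda\ge1$,*
$$\|S_B\|_{\mathcal R}\le C\sum_{r=1}^d\lambda^{d+1-r}\,\mathcal H^{d-r}\big(\Sigma_{d-r}(B)\big).$$

The proof places all derivatives on one factor of a convolution. Sharing them among the factors gives the true order.

**Proposition 8.** *In the same setting,*
$$\|S_B\|_{\mathcal R}\le C\lambda\sum_{i=1}^d\prod_{j\ne i}\log(2+\lambda a_j).$$
*For a fixed box of positive volume, $\|S_B\|_{\mathcal R}\asymp\lambda(\log\lambda)^{d-1}$ as $\lambda\to\infty$.*

These three statements are proved in Appendix C.

## 7 Conclusion and Future Work

Hard trees have infinite cost because they jump. Sigmoidal trees have infinite cost because they look different at the two ends of a line. Both facts can be read from (5). The barrier score avoids both obstructions, and its product form reduces its cost to univariate estimates.

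**Open direction.** Proposition 8 determines the cost of one particular score. It does not determine the least cost among all scores with a given calibration error.

## Appendix A: Split-wise Smoothing

### A.1 Proof of Theorem 3

Suppose $\|f\|_{\mathcal R}<\infty$. Choose $v$ with $w_1\cdot v=0$ and $w_i\cdot v=1$ for $i\ge2$. As $n\to\infty$,
$$f(x+nv)\to g(x):=\rho(w_1\cdot x+b_1),\qquad f(x-nv)\to0.$$
Fix $\sigma>0$, evaluate (5) at $x\pm nv$, and apply dominated convergence on both sides. Since $\Delta G_\sigma\in L^1$, the term $\sigma\Delta f_\sigma(x\pm nv)$ tends to $\sigma\Delta g_\sigma(x)$ for the plus sign and to $0$ for the minus sign. For either sign, the integral tends to
$$\int_{\{\beta\cdot v=0\}}\varphi\Big(\frac{t-\beta\cdot x}{\sigma}\Big)\,d\mu_f(\beta,t).$$
Hence $\Delta g_\sigma=0$. As $g_\sigma$ depends only on $w_1\cdot x$, it is affine in that variable. But it has limits $0$ and $1$ at the two ends, a contradiction. ∎

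### A.2 Proof of Proposition 4

Suppose $\|f\|_{\mathcal R}<\infty$, and let $E_x=\{(\beta,t):\beta\cdot x=t\}$. As $\sigma\to0$, the right side of (5) tends to $\varphi(0)\mu_f(E_x)$. Since $f$ is continuous, it follows that
$$k(x):=\lim_{\sigma\to0}\frac{f_\sigma(x)-f(x)}{\sigma}=\varphi(0)\,\mu_f(E_x).$$
For distinct points of a line $L$, the sets $E_x$ overlap exactly in the hyperplanes containing $L$. Because $\mu_f$ is finite, $k$ is constant on $L$ outside a countable set.

Take a facet of the polyhedron $\{f=1\}$, lying in a hyperplane $\Pi$. Choose a point $x$ of this facet that lies on no hyperplane $\{y:w_i\cdot y+b_i=\epsilon/2\}$ other than $\Pi$. Near $x$ we have $f=(1-[z]_+/\epsilon)^m$, where $z$ is the outward signed distance to $\Pi$ and $m\ge1$. Write $f_\sigma(y)=\mathbb Ef(y+\sigma Z)$ with $Z$ standard normal. Since $f$ is Lipschitz, dominated convergence gives $k=-m\varphi(0)/\epsilon$ on $\Pi$ near $x$.

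Some $w_j$ is not normal to $\Pi$, so there is a $v$ parallel to $\Pi$ with $w_j\cdot v<0$. For all large $s$, the function $f$ vanishes near $x+sv$, so $k(x+sv)=0$. For all small $s$, we have $k(x+sv)\ne0$. This is a contradiction. ∎

## Appendix B: The Gaussian Bound

*Proof of Theorem 5.* Put $m=d+1$ and $h=\Lambda^m\varphi$. We have
$$\mathcal R(\mathbf 1_A*G_\sigma)(\beta,t)=\int_A\varphi_\sigma(t-\beta\cdot y)\,dy.$$
So (3) and the triangle inequality give
$$\|\mathbf 1_A*G_\sigma\|_{\mathcal R}\le c_d\,|\mathbb S^{d-1}|\,\|h\|_1\,\sigma^{-m}\,\mathrm{Vol}(A).$$
Apply (4) to $\hat h=|\omega|^me^{-\omega^2/2}$, using $\int\omega^{2k}e^{-\omega^2}d\omega=\Gamma(k+\frac12)$:
$$\|h\|_1^2\le\frac12\int\big(\omega^{2m}+\omega^{2m-2}(m-\omega^2)^2\big)e^{-\omega^2}d\omega=\big(m-\tfrac38\big)\Gamma\big(m-\tfrac12\big)\le m!.$$
Finally, $\kappa_d:=c_d|\mathbb S^{d-1}|\sqrt{(d+1)!}$ satisfies
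$$\kappa_1=\sqrt2,\qquad\kappa_2=\sqrt{3/2},\qquad\frac{\kappa_{d+2}}{\kappa_d}=\frac{\sqrt{(d+2)(d+3)}}{2\pi d}<1.$$
Hence $\kappa_d\le\sqrt2$ for every $d$. ∎

## Appendix C: The Barrier Score

### C.1 Proof of Lemma 6

On $B$ we have $S_B=1$. Let $\delta(x)=\mathrm{dist}(x,\partial B)$. If $x\notin B$, some coordinate lies at least $\delta(x)/\sqrt d$ outside its interval, so $S_B(x)\le\theta(-\lambda\delta(x)/\sqrt d)$. Under the condition on $H$, this is less than $1$. For any $H$ we have $\theta(s)\le e^{c_0+s}$, and so
$$\mathbb E|S_B(X)-\mathbf 1_B(X)|\le e^{c_0}\,\mathbb Ee^{-\lambda\delta(X)/\sqrt d}=e^{c_0}\int_0^\infty e^{-s}\,\mathbb P\big(\delta(X)\le s\sqrt d/\lambda\big)\,ds.$$
Inserting the tube-mass bound finishes the proof. ∎

### C.2 Proof of Theorem 7

Write $\Lambda^{d+1}=T\partial_t^{d+1}$, where $T$ is the multiplier $(-i\,\mathrm{sgn}\,\omega)^{d+1}$. Up to sign, $T$ commutes with affine changes of variable.

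For $k\ge2$, the Fourier transform of $T\theta^{(k)}$ is $(-i\,\mathrm{sgn}\,\omega)^{d+1}(i\omega)^{k-1}\widehat{\theta'}(\omega)$. It is continuous at $0$ and $\theta'$ is Schwartz, so it lies in $H^1$. Thus $T\theta^{(k)}\in L^1$ by (4).

At each point one of the two factors of $g_j$ equals $1$, so $g_j(t)=\theta(\lambda(t-\ell_j))+\theta(\lambda(u_j-t))-1$. With $K=2\int_{-\infty}^0\theta$, scaling gives
$$\|g_j\|_1=a_j+K/\lambda,\qquad\|g_j'\|_1\le2,\qquad\|Tg_j^{(k)}\|_1\le C\lambda^{k-1}\quad(2\le k\le d+1). \tag{6}$$

Almost every $\beta$ has no zero coordinate. For such $\beta$,
$$\mathcal RS_B(\beta,\cdot)=h_1*\dots*h_d,\qquad h_j(t)=|\beta_j|^{-1}g_j(t/\beta_j), \tag{7}$$
because both sides have Fourier transform $\prod_j\hat g_j(\omega\beta_j)$. Choose $i$ with $|\beta_i|$ largest, so that $|\beta_i|\ge d^{-1/2}$, and apply $T\partial_t^{d+1}$ to the factor $h_i$. By Young's inequality and (6),
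$$\|\Lambda^{d+1}\mathcal RS_B(\beta,\cdot)\|_1\le|\beta_i|^{-(d+1)}\|Tg_i^{(d+1)}\|_1\prod_{j\ne i}\|g_j\|_1\le C\lambda^d\prod_{j\ne i}(a_j+K/\lambda).$$
Expand the last product. Each term is a constant times $\lambda^{d+1-r}$ times a product of $d-r$ side lengths, for some $1\le r\le d$. That product is the measure of a $(d-r)$-dimensional face of $B$. Integrating over $\beta$ in (3) proves the theorem. ∎

### C.3 Proof of Proposition 8

*Upper bound.* Keep $i$ as above, and let $J$ be any set of indices other than $i$. In (7), put one derivative on each $h_j$ with $j\in J$. Put $T$ and the remaining $d+1-|J|\ge2$ derivatives on $h_i$. Using (6) and choosing the best $J$ gives
$$\|\Lambda^{d+1}\mathcal RS_B(\beta,\cdot)\|_1\le C\lambda\prod_{j\ne i}\min\Big\{K+\lambda a_j,\ \frac2{|\beta_j|}\Big\}.$$
The part of the sphere where $|\beta_i|$ is largest consists of two graphs over a subset of $[-1,1]^{d-1}$. Their surface element is $|\beta_i|^{-1}\prod_{j\ne i}d\beta_j\le\sqrt d\prod_{j\ne i}d\beta_j$. The bound now follows from (3) and
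$$\int_{-1}^1\min\{L,2/|s|\}\,ds\le\int_{-1}^1\frac{4L}{2+L|s|}\,ds=8\log(1+L/2).$$

*Lower bound.* We use the fact that finite cost forces Fourier decay, an idea from Ongie et al. (2020). For every $\omega>0$,
$$\omega^{d+1}|\widehat{S_B}(\omega\beta)|\le\|\Lambda^{d+1}\mathcal RS_B(\beta,\cdot)\|_1.$$
Put $N=\lambda/K$, and integrate over $\beta$ and over $0<\omega<\sqrt dN$:
$$\frac{\sqrt dN}{c_d}\|S_B\|_{\mathcal R}\ge\int_{|\xi|\le\sqrt dN}|\xi|^2|\widehat{S_B}(\xi)|\,d\xi\ge\int_0^Ns^2|\hat g_1(s)|\,ds\ \prod_{j\ge2}\int_0^N|\hat g_j(s)|\,ds.$$
Since $\|g_j-\mathbf 1_{[\ell_j,u_j]}\|_1=1/N$, we have $|\hat g_j(s)|\ge2|\sin(a_js/2)|/s-1/N$ for $s>0$. The mean of $|\sin|$ is $2/\pi$. So as $N\to\infty$, the first factor on the right is at least $(2/\pi-1/3-o(1))N^2$, and each other factor is at least $(4/\pi-o(1))\log N$. Dividing by $N$ gives the claim. ∎
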